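\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Zero-Determinant Strategy against a Boundedly Rational Attacker:\\ A Short Proof with Corrected Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a repeated two-target security game with memory-one strategies, an attacker may mix a best response, with weight $\lambda$, and a fixed stubborn strategy. Cheng, Chen, and Hong stated that a zero-determinant (ZD) strategy then loses a bounded amount relative to the strong Stackelberg equilibrium strategy when $\lambda$ is near $1$, and performs at least as well when $\lambda$ is near $0$. We give a short proof under their assumptions on the payoffs, the stubborn strategy, and the regularity of the Markov chains. Their ZD strategies confine the play to one or two states, and the equilibrium utility satisfies a one-line interpolation identity. This yields an exact formula for the loss at every $\lambda$, without determinants. A degree count then recovers their determinant bounds, with two constants corrected. A correction is unavoidable: an explicit game violates both bounds as printed.
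\end{abstract}

\maketitle

\section{Introduction}

Repeated security games describe a defender who keeps reallocating a protection resource against a persistent attacker, as in moving target defense. Their standard solution is the strong Stackelberg equilibrium (SSE), in which the defender commits to the strategy that does best against a best response (BR) \cite{VS}.

A real attacker need not optimize at every stage. Cheng, Chen, and Hong \cite{CCH} let the attacker follow the BR strategy with probability $\lambda$ and a stubborn strategy otherwise. Against this attacker they proposed the zero-determinant (ZD) strategies of Press and Dyson \cite{PD}. Their main result consists of Theorems 4 and 5 of \cite{CCH}. The former bounds the loss of a ZD strategy relative to the SSE strategy for large $\lambda$, and the latter gives a set of small $\lambda$ on which there is no loss. All quotations of \cite{CCH} refer to its arXiv text.

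The proof in \cite{CCH} passes through a feasibility criterion, a three-case analysis of $\lambda=1$, and a separate analysis of $\lambda=0$. It then writes both utilities as quotients of determinants and expands two products term by term. Later papers treat discounted games \cite{CCH2} and many targets \cite{CCHCS}, again using determinants, for a follower who plays a best response. We know of no other proof of the comparison for the mixed attacker.

Our tools are classical. One is Akin's balance identity for memory-one strategies \cite{Akin}. The other is the comparison of two Markov chains through the Poisson equation, which belongs to the perturbation theory begun by Schweitzer \cite{Sch}; see also \cite{Cao,Ortner}, and \cite{KL} for mixtures of policies. The model, the two ZD strategies, and the observation that the Press--Dyson determinant is quadratic in the mixing weights come from \cite{CCH}. Under the assumptions of that paper, recalled below, we contribute the following.

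\begin{itemize}
\item We compute the utilities of both ZD strategies for every $\lambda$, by observing that one ends in an absorbing state and the other in a two-state chain. An interpolation identity for the SSE utility then gives the loss exactly, together with a quadratic upper bound (Theorem \ref{th:main}). No determinant is used.

\item We prove Theorems 4 and 5 of \cite{CCH} in their original form, with two constants corrected (Theorem \ref{th:det}). A degree count replaces the expansions, and the loss bound holds on all of $[0,1]$.

\item We show that both theorems are false with the printed constants, and that neither of our two corrections suffices alone (Section \ref{sec:app}).
\end{itemize}

\section{Stochastic Stackelberg Security Game}

At each stage the defender protects a target $i\in\{1,2\}$ and the attacker strikes a target $j\in\{1,2\}$. They receive $u_{ij}$ and $w_{ij}$, respectively, and the new state is $ij$. Vectors are indexed by the states in the order $11,12,21,22$. The payoff vectors $u$ and $w$ are called $\mathbf S^d$ and $\mathbf S^a$ in \cite{CCH}.

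A memory-one strategy is a vector in $[0,1]^4$ that lists the probability of choosing target $1$ in each state. A defender's strategy $\pi$ and an attacker's strategy $q$ give a transition matrix $M(\pi,q)$ whose row $s$ is
\[
\bigl(\pi_sq_s,\ \pi_s(1-q_s),\ (1-\pi_s)q_s,\ (1-\pi_s)(1-q_s)\bigr).
\]
Fix the initial distribution, and let $v$ be the vector of expected long-run frequencies of the states. It is a stationary distribution, and the long-run utilities are $U_d(\pi,q)=v\cdot u$ and $U_a(\pi,q)=v\cdot w$.

\begin{assumption}\label{as:1}
$\min\{u_{11},u_{22}\}>\max\{u_{12},u_{21}\}$, $w_{11}<w_{12}$, and $w_{22}<w_{21}$.
\end{assumption}

We call $M$ \emph{regular} if it has only one stationary distribution, or equivalently only one recurrent class. Transient states are allowed. Regularity is assumed throughout \cite{CCH}, whose determinant quotients are undefined without it.

We will use the following fact repeatedly. Suppose that a regular chain cannot leave a pair of states $\{s,t\}$, and that it moves from $s$ to $t$ with probability $x$ and back with probability $y$. Then
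\begin{equation}\label{eq:two}
x+y>0,\qquad v_s=\frac{y}{x+y},\qquad v_t=\frac{x}{x+y}.
\end{equation}
Indeed, $x=y=0$ would give two absorbing states, and otherwise the displayed distribution is stationary.

\section{Boundedly Rational Attacker}

A BR strategy to $\pi$ maximizes $U_a(\pi,\cdot)$. As in \cite{CCH}, ties are broken in the defender's favor. Any remaining tie is resolved arbitrarily, and $b(\pi)$ denotes the chosen response.

\begin{definition}
An SSE strategy is a maximizer of $\pi\mapsto U_d(\pi,b(\pi))$. The maximum is denoted by $U_d^{SSE}$.
\end{definition}

Throughout, $p$ is an SSE strategy. The attacker also has a stubborn strategy $\sigma$, which does not depend on $\pi$ and never abandons target $1$.

\begin{assumption}\label{as:2}
$\sigma_{11}=\sigma_{21}=1$.
\end{assumption}

\begin{definition}
For $\lambda\in[0,1]$ and $\mu=1-\lambda$, the boundedly rational strategy is $q^\lambda(\pi)=\lambda b(\pi)+\mu\sigma$.
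\end{definition}

We write
\[
W_\pi(\lambda)=U_d(\pi,q^\lambda(\pi)),\qquad
M_\lambda(\pi)=M(\pi,q^\lambda(\pi))=\lambda M_1(\pi)+\mu M_0(\pi).
\]
The strategy $\pi$ is called \emph{regular} if $M_0(\pi)$ and $M_1(\pi)$ are regular. Every $M_\lambda(\pi)$ is then regular, because for $\lambda<1$ a set that is closed under $M_\lambda(\pi)$ is closed under $M_0(\pi)$.

\section{Performance of ZD Strategy}

We first construct the two ZD strategies of \cite{CCH}, then compute their utilities, and finally compare them with the SSE strategy.

\subsection{Definition and Existence of ZD Strategy}

\begin{definition}
Let $\hat\pi=(1,1,0,0)$. A defender's strategy $z$ is a ZD strategy if $z-\hat\pi$ is a linear combination of $u$, $w$, and $\one$.
\end{definition}

For a slope $k$, put
\begin{equation}\label{eq:z}
\ell_s=w_s-w_{11}-k(u_s-u_{11}),\qquad z=\hat\pi-\phi\,\ell,
\end{equation}
where the scale $\phi>0$ is any number with $\phi\max_s|\ell_s|\leqslant1$. Since $\ell_{11}=0$, the vector $z$ lies in $[0,1]^4$ as soon as $\ell_{12}\geqslant0$ and $\ell_{21},\ell_{22}\leqslant0$.

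The first strategy, $z^{\rm I}$, is used when
\begin{equation}\label{eq:fav}
u_{11}\geqslant u_{22}\quad\text{and}\quad w_{11}\geqslant w_{21}.
\end{equation}
Its slope is any $k$ with $0\leqslant k\leqslant(w_{11}-w_{21})/(u_{11}-u_{21})$. Assumption \ref{as:1} then gives $\ell_{12}>0$ and $\ell_{22}<\ell_{21}\leqslant0$.

The second strategy, $z^{\rm II}$, has slope $k=(w_{11}-w_{12})/(u_{11}-u_{12})$, so that $\ell_{12}=0$. It exists under the standing condition adopted in Section IV B of \cite{CCH}, which reads as follows.

\begin{assumption}\label{as:3}
For $k=(w_{11}-w_{12})/(u_{11}-u_{12})$, we have $\ell_{21}\leqslant0$ and $\ell_{22}\leqslant0$.
\end{assumption}

\subsection{Utilities of the Two ZD Strategies}

The next two lemmas are proved in Appendices \ref{app:L1} and \ref{app:L2}.

\begin{lemma}\label{le:1}
Under Assumptions \ref{as:1} and \ref{as:2} and condition \eqref{eq:fav}, $W_{z^{\rm I}}(\lambda)=u_{11}$ whenever $M_\lambda(z^{\rm I})$ is regular.
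\end{lemma}

\begin{lemma}\label{le:2}
Under Assumptions \ref{as:1}--\ref{as:3}, let $z^{\rm II}$ be regular. Then $\alpha=1-b(z^{\rm II})_{11}$ and $\rho=\sigma_{12}$ are positive, and for all $\lambda\in[0,1]$,
\begin{equation}\label{eq:Wz}
W_{z^{\rm II}}(\lambda)=\frac{\lambda\alpha\,u_{12}+\mu\rho\,u_{11}}{\lambda\alpha+\mu\rho}.
\end{equation}
\end{lemma}

The reason for Lemma \ref{le:2} is that $z^{\rm II}_{11}=z^{\rm II}_{12}=1$. Once this defender protects target $1$, it does so forever.

Suppose that $p$ is regular too, and define the loss $L(\lambda)=W_p(\lambda)-W_{z^{\rm II}}(\lambda)$. Its values in the two special cases are now immediate. At $\lambda=1$, Lemma \ref{le:2} and the definition of an SSE give
\begin{equation}\label{eq:L1}
L(1)=\Delta,\qquad \Delta:=U_d^{SSE}-u_{12}\geqslant0.
\end{equation}
At $\lambda=0$, the chain $M_0(p)$ cannot leave $\{11,21\}$. Hence \eqref{eq:two} and Lemma \ref{le:2} give
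\begin{equation}\label{eq:L0}
L(0)=-A,\qquad A:=u_{11}-\frac{p_{21}u_{11}+(1-p_{11})u_{21}}{p_{21}+1-p_{11}}\geqslant0.
\end{equation}
This $A$ is the constant of the same name in \cite{CCH}, and \eqref{eq:L0} is Theorem 3 there.

\subsection{ZD Strategy in General Case}

For a regular $p$, let $v_\lambda$ be the stationary distribution of $M_\lambda=M_\lambda(p)$. For $i=0,1$, the left kernel of $I-M_i$ is spanned by $v_i$, so its range consists of the vectors orthogonal to $v_i$. We can therefore solve the Poisson equations
\begin{equation}\label{eq:poisson}
(I-M_i)h_i=u-W_p(i)\one,\qquad i=0,1.
\end{equation}
Set
\[
e=(M_0-M_1)(h_1-h_0),\qquad K=\max_s e_s+(u_{11}-u_{12})\frac{\alpha-\rho}{\rho}.
\]
Neither depends on $\lambda$. The following theorem is proved in Appendix \ref{app:T1}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\lambda\in[0,1]$.

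(i) If \eqref{eq:fav} holds and $M_\lambda(z^{\rm I})$ is regular, then $W_{z^{\rm I}}(\lambda)\geqslant W_p(\lambda)$.

(ii) If Assumption \ref{as:3} holds and $p$ and $z^{\rm II}$ are regular, then
\begin{align}
L(\lambda)&=\Delta\lambda-A\mu+\lambda\mu\left(v_\lambda\cdot e+\frac{(u_{11}-u_{12})(\alpha-\rho)}{\lambda\alpha+\mu\rho}\right)\label{eq:exact}\\
&\leqslant\Delta\lambda-A\mu+K\lambda\mu.\label{eq:bound}
\end{align}
\end{theorem}

Thus the loss is the linear interpolation between the two special cases, up to a term of order $\lambda\mu$. Both halves of the comparison can be read off from \eqref{eq:bound}.

\begin{corollary}\label{co:1}
Under the hypotheses of Theorem \ref{th:main}(ii), put $K^+=\max\{K,0\}$. Then $L(\lambda)\leqslant\Delta+K^+(1-\lambda)$. If $A>0$, then $L(\lambda)<0$ for $0\leqslant\lambda<A/(A+\Delta+K^+)$.
\end{corollary}

We now turn to the form used in \cite{CCH}. It involves a function $C(\lambda)$ and constants $D(\one)$ and $B$, which are built from determinants and recalled in Appendix \ref{app:No}. Put
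\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma_1&=\{\lambda\in[0,1]:\ \Delta D(\one)\lambda^4-A\mu^4-B\lambda\mu\geqslant0\},\\
\Gamma_2&=\{\lambda\in[0,1]:\ A\mu^4-\Delta D(\one)\lambda^4-B\lambda\mu\geqslant0\},\\
H(\lambda)&=\bigl(\Delta C(1)\lambda^4-A\mu^4+B\lambda\mu\bigr)/C(\lambda).
\end{aligned}
\end{equation}
Theorems 4 and 5 of \cite{CCH} make the following claims.

\emph{Claim 1.} For $\lambda\in\Gamma_1$, the least loss of a ZD strategy is at most $0$ if \eqref{eq:fav} holds, and at most $H(\lambda)$ otherwise. The corresponding strategies are $z^{\rm I}$ and $z^{\rm II}$.

\emph{Claim 2.} For $\lambda\in\Gamma_2$, we have $L(\lambda)\leqslant0$. (The strategy displayed in Theorem 5 of \cite{CCH} has misprinted indices; its proof uses the utilities of $z^{\rm II}$.)

The argument in \cite{CCH} sets $C(0)=1$, which is not true in general. It also uses $B$ to bound three coefficients of a quartic, while the printed formula for $B$ matches only one of them. Let $B_*$ be the bound formed from the actual coefficients, as given in \eqref{eq:Bstar}. The next theorem, proved in Appendix \ref{app:T2}, shows that nothing else has to change.

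\begin{theorem}\label{th:det}
Under the hypotheses of Theorem \ref{th:main}(ii), for all $\lambda\in[0,1]$ we have $C(\lambda)>0$ and
\begin{equation}\label{eq:det}
\bigl|C(\lambda)L(\lambda)-\Delta C(1)\lambda^4+AC(0)\mu^4\bigr|\leqslant B_*\lambda\mu.
\end{equation}
Consequently, if in \eqref{eq:Gamma} we replace $A$ by $AC(0)$ and $B$ by any number at least $B_*$, then $L\leqslant H$ on $[0,1]$ and $L\leqslant0$ on $\Gamma_2$.
\end{theorem}

Theorems \ref{th:main}(i) and \ref{th:det} together prove the corrected Claims 1 and 2. They allow every scale $\phi$, and Claim 1 no longer needs the restriction $\lambda\in\Gamma_1$.

\section{Application}\label{sec:app}

The following game illustrates Theorem \ref{th:main} and refutes the printed claims. It plays no part in the proofs of the theorems. Take
\[
u=(1,0,\tfrac23,\tfrac89),\qquad w=(0,9,2,1),\qquad \sigma=(1,\varepsilon,1,\varepsilon),\qquad 0<\varepsilon\leqslant1.
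\]
Assumptions \ref{as:1}--\ref{as:3} hold, with $\ell=w+9u-9\cdot\one=(0,0,-1,0)$, and \eqref{eq:fav} fails.

Every linear combination $f$ of $u,w,\one$ has $9f_{22}=8f_{11}+f_{12}$. If $\hat\pi+f$ is a strategy, then $f_{11},f_{12}\leqslant0\leqslant f_{22}$, so these three entries vanish. Apart from $\hat\pi$, which is never regular, the ZD strategies are therefore $z^{\rm II}=(1,1,\phi,0)$ with $0<\phi\leqslant1$. We take $b(z^{\rm II})=(0,0,0,1)$, which earns the attacker its largest payoff $9$.

The only SSE strategy is $p=0.1\cdot\one$. To see this, let an attacker facing $\pi$ choose the target with the larger expected stage payoff, tossing a fair coin at ties. It earns
\[
\sum_sv_s\max\{2-2\pi_s,\,1+8\pi_s\}\geqslant1.8.
\]
Equality requires $\pi_s=0.1$ on the support of $v$. All four states can follow such a state, so equality forces $\pi=p$. Since $\ell\leqslant0$ gives $U_d\leqslant1-U_a/9$, every $\pi\neq p$ earns less than $0.8$ against a BR strategy. Against $p$ the attacker is indifferent, and attacks on targets $1$ and $2$ give the defender $0.7$ and $0.8$, respectively. Hence $U_d^{SSE}=0.8$, and we may take $b(p)=(1-\varepsilon,0,1-\varepsilon,0)$. Both $p$ and $z^{\rm II}$ are regular, with $\Delta=0.8$ and $A=0.3$.

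\subsection{Attacker with Pure Strategies}

Let $\varepsilon=1$. Each of $M_0(p)$ and $M_1(p)$ has identical rows, so we may take $h_0=h_1=u$. Also $\alpha=\rho=1$. Theorem \ref{th:main} gives $K=0$ and $L(\lambda)=0.8\lambda-0.3\mu$ for every $\phi$. The threshold $3/11$ in Corollary \ref{co:1} is thus exact.

Take $\phi=1$, which is the scale used in Appendix B of \cite{CCH}. Our Appendix \ref{app:Ex} shows that $C\equiv1$ and $B=0.8$, whereas $B_*=2.1$. Since $D(\one)\geqslant4$ by \eqref{eq:D1}, the point $\lambda=0.9$ lies in $\Gamma_1$. However,
\[
L(0.9)=0.69>0.59685=H(0.9).
\]
So Claim 1 fails with the printed $B$, even though $C(0)=1$.

\subsection{Attacker Who Rarely Switches}

Let $\varepsilon\to0$. Appendix \ref{app:Ex} shows that $B$, $B_*$, and $C(\lambda)$ are $O(\varepsilon)$, uniformly in $\phi$, while $A$ stays at $0.3$. By \eqref{eq:D1}, $0.1\in\Gamma_2$ and $0.9\in\Gamma_1$ for small $\varepsilon$. Yet
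\[
W_{z^{\rm II}}(0.1)=\frac{9\varepsilon}{1+9\varepsilon}\to0,\qquad W_p(0.1)\geqslant0.7,
\]
which contradicts Claim 2. Moreover $H(0.9)\to-\infty$, while no loss is below $-1$, which contradicts Claim 1. Without the factor $C(0)$, both claims therefore fail at every scale $\phi$, whether one uses $B$ or $B_*$.

\section{Discussion}

The comparison rests on two facts: the ZD strategies confine the play to at most two states, and the transition matrix is affine in $\lambda$. Determinants are needed only to express the result in the notation of \cite{CCH}. It is also unnecessary to find the best ZD strategy against a fully rational attacker, so we neither use nor reprove Theorem 2 of \cite{CCH}.

The interpolation identity \eqref{eq:interp} holds for regular chains on any finite state space. It therefore avoids the high-degree polynomials that \cite{CCH} identifies as an obstacle in games with many targets. Lemmas \ref{le:1} and \ref{le:2} do use the geometry of two targets, and we make no claim about ZD strategies in larger games.

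\appendix

\section{Notations}\label{app:No}

This appendix is not needed for Theorem \ref{th:main}. For a vector $f$, put
\[
D(\pi,q',q,f)=\det\begin{pmatrix}
\pi_{11}q_{11}-1&\pi_{11}-1&q'_{11}-1&f_{11}\\
\pi_{12}q_{12}&\pi_{12}-1&q'_{12}&f_{12}\\
\pi_{21}q_{21}&\pi_{21}&q'_{21}-1&f_{21}\\
\pi_{22}q_{22}&\pi_{22}&q'_{22}&f_{22}
\end{pmatrix},\qquad D(\pi,q,f)=D(\pi,q,q,f).
\]
The constant $D(\one)$ is the maximum of $D(\pi,q',q,\one)$ over all strategies. The choice $\pi=(0,0,1,1)$, $q'=(0,1,1,0)$, $q=(0,0,0,1)$ gives the value $4$, and all entries lie in $[-1,1]$. Hence
\begin{equation}\label{eq:D1}
4\leqslant D(\one)\leqslant24.
\end{equation}

The attacker's strategy enters two columns, each affinely. Since $\lambda+\mu=1$, multilinearity gives
\begin{equation}\label{eq:quad}
D(\pi,q^\lambda(\pi),f)=D_0(\pi,f)\mu^2+D_1(\pi,f)\lambda\mu+D_2(\pi,f)\lambda^2.
\end{equation}
The coefficient $D_1$ is called $J$ in \cite{CCH}. With $z=z^{\rm II}$, define
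\[
C(\lambda)=D(p,q^\lambda(p),\one)\,D(z,q^\lambda(z),\one)
\]
and
\begin{equation}\label{eq:Bstar}
n_m=\sum_{i+j=m}\bigl[D_i(p,u)D_j(z,\one)-D_i(p,\one)D_j(z,u)\bigr],\qquad
B_*=\max\{|n_1|,\tfrac12|n_2|,|n_3|\}.
\end{equation}

The constant printed in \cite{CCH} is $B=\max\{B_1,B_2,\frac12B_3\}$. Here $B_1$, $B_2$, and $B_3$ are the respective maxima, over SSE strategies $p$ and ZD strategies $z$, of
\begin{equation}\label{eq:printed}
\max_{f\in\{\one,u\}}\tfrac12\bigl|D_2(z,u)D_1(p,f)-D_2(p,u)D_1(z,f)\bigr|,\qquad |n_1|,\qquad
\bigl|D_1(z,u)D_1(p,\one)-D_1(z,u)D_1(z,\one)\bigr|.
\end{equation}

\section{Proof of Lemma \ref{le:1}}\label{app:L1}

Write $z=z^{\rm I}$. Against any attacker, stationarity gives $v\cdot z=v_{11}+v_{12}=v\cdot\hat\pi$, which is Akin's identity. Thus $v\cdot\ell=0$. Since $u_{11}$ is the largest entry of $u$ and $k\geqslant0$,
\[
U_a-w_{11}=k(U_d-u_{11})\leqslant0.
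\]
The attacker's strategy $(1,\frac12,\frac12,\frac12)$ makes $11$ absorbing. It also makes $11$ reachable from every other state $s$: directly if $z_s>0$, and otherwise through $22$, where $z_{22}>0$. So it is a BR strategy, and it gives the defender $u_{11}$.

By the tie-breaking rule, $b(z)$ gives the defender $u_{11}$ as well. For this response $v_{12}=v_{21}=0$, and then $v\cdot\ell=0$ forces $v_{22}=0$. Hence $11$ is absorbing under $b(z)$. It is absorbing under $\sigma$ by Assumption \ref{as:2}, and therefore under every mixture of the two. Regularity gives $W_z(\lambda)=u_{11}$. \hfill$\square$

\section{Proof of Lemma \ref{le:2}}\label{app:L2}

Write $z=z^{\rm II}$ and $b=b(z)$. Since $z_{11}=z_{12}=1$, the play cannot leave $\{11,12\}$. Under $b$ it enters this pair almost surely, by regularity. An attacker who follows $b$ until then and always strikes target $2$ afterwards uses a memory-one strategy and earns $w_{12}$. By \eqref{eq:two}, $b$ itself earns
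\[
\frac{b_{12}w_{11}+\alpha w_{12}}{b_{12}+\alpha},\qquad\text{where } b_{12}+\alpha>0.
\]
As $w_{11}<w_{12}$, optimality forces $b_{12}=0$, and so $\alpha>0$.

Under $q^\lambda(z)$, the chain therefore moves from $11$ to $12$ with probability $\lambda\alpha$ and back with probability $\mu\rho$. Now \eqref{eq:two} gives \eqref{eq:Wz}, and at $\lambda=0$ it gives $\rho>0$. \hfill$\square$

\section{Proof of Theorem \ref{th:main}}\label{app:T1}

Part (i) follows from Lemma \ref{le:1}, because no utility of the defender exceeds $u_{11}$ under \eqref{eq:fav}.

For part (ii), mix the two solutions of \eqref{eq:poisson}. Since $M_\lambda=\lambda M_1+\mu M_0$,
\[
(I-M_\lambda)(\lambda h_1+\mu h_0)=\lambda(I-M_1)h_1+\mu(I-M_0)h_0-\lambda\mu\,e.
\]
The left side is orthogonal to $v_\lambda$. By \eqref{eq:poisson}, this says that
\begin{equation}\label{eq:interp}
W_p(\lambda)=\lambda W_p(1)+\mu W_p(0)+\lambda\mu\,v_\lambda\cdot e.
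\end{equation}
Formula \eqref{eq:Wz} can be rewritten as
\[
W_{z^{\rm II}}(\lambda)=\lambda u_{12}+\mu u_{11}-\lambda\mu\,\frac{(u_{11}-u_{12})(\alpha-\rho)}{\lambda\alpha+\mu\rho}.
\]
Subtracting, and using \eqref{eq:L1} and \eqref{eq:L0}, gives \eqref{eq:exact}. Finally, $v_\lambda\cdot e\leqslant\max_se_s$, and $(\alpha-\rho)/(\lambda\alpha+\mu\rho)\leqslant(\alpha-\rho)/\rho$ for either sign of $\alpha-\rho$. This gives \eqref{eq:bound}. \hfill$\square$

\section{Proof of Theorem \ref{th:det}}\label{app:T2}

We first recall the Press--Dyson formula \cite{PD} with its sign. Let $M=M(\pi,q)$ be regular, and let $\tau_s$ be the principal minor of $I-M$ that omits state $s$. Since $I-M$ has rank $3$, every row of its adjugate equals $\tau$, and $\tau$ is a nonzero multiple of $v$. The matrix defining $D(\pi,q,f)$ arises from $M-I$ by adding the first column to the second and third and replacing the last by $f$. Therefore
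\begin{equation}\label{eq:PD}
D(\pi,q,f)=-\tau\cdot f=(v\cdot f)\,D(\pi,q,\one).
\end{equation}
By the matrix-tree theorem (see \cite{PT}), $\tau_s$ is the sum, over spanning trees directed towards $s$, of the products of the transition probabilities on their edges. These products are among the terms of $\prod_{t\neq s}\sum_{t'}M_{tt'}=1$, so $0\leqslant\tau_s\leqslant1$. It follows that $C(\lambda)>0$. For $M_1(z^{\rm II})$ only $\tau_{12}$ is nonzero, by Appendix \ref{app:L2}, so $C(1)\leqslant4\leqslant D(\one)$.

By \eqref{eq:quad} and \eqref{eq:PD}, $C(\lambda)L(\lambda)$ is the quartic form $\sum_{m=0}^4n_m\lambda^m\mu^{4-m}$. Its end coefficients are its values at $\lambda=1$ and $\lambda=0$, namely $n_4=\Delta C(1)$ and $n_0=-AC(0)$. The other three terms have total absolute value at most
\[
B_*\lambda\mu(\mu^2+2\lambda\mu+\lambda^2)=B_*\lambda\mu.
\]
This proves \eqref{eq:det}. With the corrected constants, division by $C(\lambda)$ gives $L\leqslant H$. Since $\Delta C(1)\leqslant\Delta D(\one)$, we have $H\leqslant0$ on the corrected $\Gamma_2$. \hfill$\square$

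\section{Constants in the Application}\label{app:Ex}

For $z=(1,1,\phi,0)$, expansion along the second column gives
\begin{equation}\label{eq:Dz}
D(z,q,f)=-\phi\,q_{22}\bigl(q_{12}f_{11}+(1-q_{11})f_{12}\bigr).
\end{equation}

Let $\varepsilon=1$. The matrix $M_\lambda(p)$ has identical rows, so $\tau=v_\lambda$ in \eqref{eq:PD}. The triples $(D_0,D_1,D_2)$ are therefore
\[
\begin{array}{c|cc}
&f=\one&f=u\\\hline
p&-(1,2,1)&-(0.7,\,1.5,\,0.8)\\
z&-\phi\,(1,2,1)&-\phi\,(1,1,0)
\end{array}
\]
Thus $C\equiv\phi$ and $(n_1,n_2,n_3)=\phi\,(-0.1,\,1.5,\,2.1)$. The three quantities in \eqref{eq:printed} are $0.8\phi$, $0.1\phi$, and $2\phi(1-\phi)$, so $B=0.8$. The last product in \eqref{eq:printed} may be a misprint in \cite{CCH} for $D_1(p,u)D_1(z,\one)$. With that reading the third quantity is $\phi$, and $B$ is still $0.8$.

For general $\varepsilon$, the third column of the matrix defining $D(p,q^\lambda(p),f)$ is $\varepsilon(-\lambda,\mu,-\lambda,\mu)$. Hence $D_i(p,f)=O(\varepsilon)$ for $f\in\{\one,u\}$. Also $D_i(z,u)=O(\varepsilon)$ by \eqref{eq:Dz}, since $q_{12}=\mu\varepsilon$ and $u_{12}=0$. Every product occurring in $C$, in $B_*$, or in either reading of $B$ contains one of these factors, and its other factor is bounded. All three are therefore $O(\varepsilon)$, uniformly in $\phi$.

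\begin{thebibliography}{99}

\bibitem{VS} Y. Vorobeychik and S. Singh, Computing Stackelberg equilibria in discounted stochastic games, in \emph{Proceedings of the 26th AAAI Conference on Artificial Intelligence} (2012).

\bibitem{CCH} Z. Cheng, G. Chen, and Y. Hong, Zero-determinant strategy in stochastic Stackelberg asymmetric security game, arXiv:2301.02543 (2023).

\bibitem{PD} W. H. Press and F. J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA \textbf{109}, 10409 (2012).

\bibitem{CCH2} Z. Cheng, G. Chen, and Y. Hong, Equalizer zero-determinant strategy in discounted repeated Stackelberg asymmetric game, arXiv:2310.03441 (2023).

\bibitem{CCHCS} Z. Cheng, G. Chen, Y. Hong, M. Cao, and M. Skoglund, Zero-determinant strategy for moving target defense: Existence, performance, and computation, arXiv:2605.07854 (2026).

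\bibitem{Akin} E. Akin, The iterated Prisoner's Dilemma: Good strategies and their dynamics, in \emph{Ergodic Theory: Advances in Dynamical Systems} (De Gruyter, 2016), p. 77; arXiv:1211.0969.

\bibitem{Sch} P. J. Schweitzer, Perturbation theory and finite Markov chains, J. Appl. Probab. \textbf{5}, 401 (1968).

\bibitem{Cao} X.-R. Cao, \emph{Stochastic Learning and Optimization: A Sensitivity-Based Approach} (Springer, 2007).

\bibitem{Ortner} R. Ortner, A note on the bias and Kemeny's constant in Markov reward processes with an application to Markov chain perturbation, arXiv:2408.04454 (2024).

\bibitem{KL} S. Kakade and J. Langford, Approximately optimal approximate reinforcement learning, in \emph{Proceedings of the 19th International Conference on Machine Learning} (2002).

\bibitem{PT} J. Pitman and W. Tang, Tree formulas, mean first passage times and Kemeny's constant of a Markov chain, Bernoulli \textbf{24}, 1942 (2018).

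\end{thebibliography}

\end{document}
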